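# The Convergence Rate of MaxVA: Momentum, Single Samples and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum Variation Averaging (MaxVA) chooses the second-moment coefficient of Adam after seeing the current gradient. Its existing guarantee ignores how this choice is made. It requires zero momentum, bounded gradients, growing batches, and a clipping interval so narrow that the rule is practically inactive. We analyze the rule itself and remove all four restrictions. Under the original assumptions on the loss, the sample complexity for reaching gradient norm $\tau$ improves from $O(\tau^{-8})$ to $O(\tau^{-4})$, for any fixed momentum and with no inverse power of the stability constant. For smooth objectives and noise with a bounded $p$-th moment, $2<p\le\infty$, one sample per step gives average gradient norm $O(T^{-(p-2)/(4p-4)})$. For small stability constants, we prove a lower bound on one-dimensional problems that matches our upper bound within a factor $\log T$, for every constant learning rate and every memory length. The exponent is therefore exact, and for $p\le2$ no polynomial rate holds in this regime. Mini-batches restore the optimal sample complexity for $1<p\le2$.

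## 1 Introduction

Adam [2] divides its update by the root of an exponential average of squared gradients. Zhu et al. [1] proposed MaxVA, which replaces the constant averaging coefficient by the value $\beta_t\in[\underline\beta,\bar\beta]$ that maximizes the estimated gradient variance. The resulting optimizers, MAdam and LaMAdam, are typically run with momentum and with $\underline\beta=0.5$.

Their Theorem 1 bounds the average squared gradient norm by $O(T^{-1/2})$ in a rather different setting. There is no momentum, the stochastic gradients are bounded by $G$, the $t$-th batch has size $t$, and $1-\underline\beta\le\epsilon^2/(16G^2)$, where $\epsilon$ is the stability constant. For $\epsilon=10^{-8}$ and $G=1$, the last condition keeps $\beta_t$ within $10^{-17}$ of one. The case of nonzero momentum is left open in [1].

Later work has not closed this gap. Sharp analyses of Adam [7,8] use coefficients that are fixed before the gradient is drawn. The framework of Guo et al. [5] allows arbitrary denominators and gives complexity $O(\tau^{-4})$. Applied to MaxVA, however, it needs bounded stochastic gradients and momentum $1-O(\tau^2)$, and it loses a factor of order $(G/\epsilon)^{5/2}$.

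In this work, we show that the maximization itself leads to convergence. MaxVA can move its running mean quickly only by increasing its running variance, and the variance decays only at the slow rate set by $\bar\beta$. This controls the bias of the update, even though individual coefficients may be as small as $0.5$. We obtain one bound that covers momentum, any $\underline\beta$, unbounded gradients and heavy-tailed noise (Theorem 1). We then construct problems on which it is attained up to a logarithm (Theorem 2).

## 2 Preliminary and Definitions

Operations on vectors are coordinate-wise. We minimize $f:\mathbb R^d\to\mathbb R$ using stochastic gradients $g_t=\nabla_t+\xi_t$, where $\nabla_t=\nabla f(\theta_t)$. We write $\mathbb E_t$ for the expectation given the history before $g_t$ is drawn.

**Assumption 1.** $f(\theta_1)-\inf f\le\Delta$, and $\|\nabla f(\theta)-\nabla f(\theta')\|_1\le\Lambda\|\theta-\theta'\|_\infty$ for all $\theta,\theta'$.

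**Assumption 2.** $\mathbb E_t\xi_t=0$, and $(\mathbb E_t|\xi_{t,i}|^p)^{1/p}\le\sigma_i$ for some $p\in(1,\infty]$. For $p=\infty$ this means $|\xi_{t,i}|\le\sigma_i$. We set $\sigma=\sum_i\sigma_i$.

An $L$-smooth function satisfies the smoothness condition with $\Lambda=dL$. We do not assume that individual sample losses are smooth. Our measure of stationarity is
$$X_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla_t\|_1,$$
which also bounds the average Euclidean norm.

Starting from $w_0=\tilde u_0=\tilde v_0=0$, MaxVA maintains
$$(w_t,\tilde u_t,\tilde v_t)=\beta_t\,(w_{t-1},\tilde u_{t-1},\tilde v_{t-1})+(1-\beta_t)\,(1,g_t,g_t^2).$$
Put $u_t=\tilde u_t/w_t$, $v_t=\tilde v_t/w_t$ and $s_t=\sqrt{v_t-u_t^2}$. The first coefficient $\beta_1$ is a constant. For $t\ge2$, $\beta_t$ maximizes $s_t^2$ over $[\underline\beta,\bar\beta]$, with ties resolved to $\underline\beta$. With $m_0=0$, MAdam performs
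$$m_t=\alpha m_{t-1}+(1-\alpha)g_t,\qquad a_t=\sqrt{v_t}+\frac{\epsilon}{\sqrt{w_t}},\qquad \theta_{t+1}=\theta_t-\frac{\eta}{1-\alpha^t}\frac{m_t}{a_t}.$$
This is Algorithm 1 of [1], with both bias corrections. LaMAdam instead uses $a_t=\sqrt{v_t}+\epsilon$, $m_t=\alpha m_{t-1}+(1-\alpha)g_t/a_t$ and $\theta_{t+1}=\theta_t-\eta m_t/(1-\alpha^t)$.

Throughout, $\eta,\epsilon>0$, $\alpha,\beta_1\in[0,1)$, $\underline\beta\in(0,1)$, and $\max\{\alpha,\underline\beta,\beta_1\}\le\bar\beta\le1$. We define
$$\delta=1-\bar\beta,\qquad n=\min\{T,\lceil1/\delta\rceil\},\qquad \hat\epsilon=\epsilon/\sqrt{1-\beta_1},$$
and call $n$ the *memory length*. If $\delta=0$, then $n=T$.

The letter $C$ denotes constants that depend only on $\alpha$, $\underline\beta$ and an upper bound $K$ on $n/(T\sqrt{1-\beta_1})$. For a fixed $\beta_1$ one can take $K=(1-\beta_1)^{-1/2}$. For the default $\beta_1=\bar\beta$ of [1], one can take $K=2$ whenever $T\ge\delta^{-3/2}$.

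## 3 Convergence from Maximizing the Variance

**Motivation.** The direction $g_t/a_t$ is biased because $a_t$ depends on $g_t$. For Adam, the bias is small because the new gradient has a small weight. MaxVA may give the new gradient weight one half, so we need a different argument. We show that large changes in $a_t$ are rare.

**Effect of the Maximization.** Suppose first that $\underline\beta=1/2$ and $\bar\beta=1$. The calculation in Appendix A then gives
$$s_t^2-s_{t-1}^2=(u_t-u_{t-1})^2 .$$
The squared movements of the mean therefore sum to $s_T^2$, however long the run is. To treat general clipping, set
$$W_t=1-\beta_1\bar\beta^{\,t-1},\qquad \delta_t=\delta/W_t,\qquad J_t=s_t^2-(1-\delta_t)s_{t-1}^2,\qquad \gamma_t=|g_t|/\sqrt{v_t},$$
with $0/0=0$. The next two lemmas hold in each coordinate, for every sequence of gradients. They are proved in Appendix A.

**Lemma 1.** *Let $1\le k\le t$ and $r=t-k$.*

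*(a) $|g_t-u_t|\le Cs_t$, and hence $\gamma_t\le C$. For $t\ge2$, $(u_t-u_{t-1})^2\le CJ_t$ and $|g_t-g_{t-1}|\le Cs_t$.*

*(b) $s_t^2\ge(1-\beta_1)\bar\beta^{\,r}s_k^2$ and $\sqrt{v_k}\le C(r+1)\bar\beta^{-r/2}\sqrt{v_t}$.*

*(c) $\alpha^r|g_k|/a_t\le C(r+1)\alpha^{r/2}\gamma_k$. In particular, $\|\theta_{t+1}-\theta_t\|_\infty\le C\eta$ for both algorithms.*

**Lemma 2.** *Let $B_t=(a_t-a_{t-1})^2/(a_{t-1}+|a_t-a_{t-1}|)$. Then*
$$\sum_{t=2}^TB_t\le C\Big(s_T+\sum_{t=2}^T\delta_ts_{t-1}+\hat\epsilon\Big).$$

**Convergence Analysis.** The bias at step $t$ costs at most a multiple of $\eta\,\mathbb E\|B_t\|_1$ in the descent inequality. Summing with Lemma 2 gives our main result, which is proved in Appendix B.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and define*
$$N=\sigma n^{1/p}+d\epsilon,\qquad Q=\frac{\Delta}{\eta T}+\Lambda\eta+\sigma n^{1/p-1}+\frac{d\hat\epsilon}{T}.$$
*For every $\eta>0$ and $T\ge1$, MAdam and LaMAdam satisfy*
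$$X_T\le C\Big(Q+\sqrt{Q\,(N+\Gamma)}\Big),\tag{1}$$
*where $\Gamma$ may be any of the following:*

- *$\Gamma=\Lambda\eta n$, with no further assumption;*
- *$\Gamma=\sum_i\sup_\theta|\partial_if(\theta)|$;*
- *$\Gamma=d\hat\epsilon+\sqrt{d\Lambda\eta TQ}$, if $p=\infty$.*

*If $\|g_t\|_\infty\le G$ for all $t$, then also*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla_t\|_2^2\le C(G+\hat\epsilon)\,Q.\tag{2}$$

**Corollary 1.** *Fix $\alpha,\underline\beta,\beta_1$, and let $\eta=\sqrt{\Delta/(\Lambda T)}$.*

*(i) Suppose, as in [1], that $f$ is $L$-smooth and $\|g_t\|_\infty\le G$. With one sample per step and any $\bar\beta\in[1-T^{-1/2},1]$,*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla_t\|_2^2\le C\,\frac{(G+\epsilon)\big(\sqrt{dL\Delta}+d(G+\epsilon)\big)}{\sqrt T}.$$
*With batch size $t$ at step $t$, the rate $O(T^{-1/2})$ also holds for every fixed $\bar\beta<1$.*

*(ii) If $p=\infty$, then $X_T=O(T^{-1/4})$ for any $\bar\beta\in[1-T^{-1/2},1]$, with no bound on the gradients.*

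*(iii) If $2<p\le\infty$ and $\bar\beta=1-T^{-p/(2p-2)}$, then $X_T=O(T^{-(p-2)/(4p-4)})$, with no bound on the gradients.*

*(iv) Let $1<p\le2$ and fix $\bar\beta<1$. If each $g_t$ averages $b$ independent samples satisfying Assumption 2, then*
$$X_T=O\big(\sqrt{\Lambda\Delta/T}+\sigma b^{-(p-1)/p}+d\epsilon\big).$$

Exponents at $p=\infty$ are read as limits. Part (i) obtains the rate of [1] from $T$ samples instead of $T(T+1)/2$. It allows momentum, and it covers the clipping interval $[0.5,1]$ used in the first synthetic experiment of [1].

For $\epsilon\le\tau/d$, part (iv) gives $X_T=O(\tau)$ with $O(\tau^{-(3p-2)/(p-1)})$ samples. This dependence on $\tau$ matches the known lower bounds for stochastic first-order methods [15,16]. Under bounded variance it is $O(\tau^{-4})$.

## 4 Lower Bounds on Synthetic Problems

The factor $n^{1/p}$ in Theorem 1 arises because $\sqrt{v_t}$ tracks the largest gradient in memory. We now show that this factor, and each of the three main terms of $Q$, is necessary.

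Let $\mathcal P_p$ be the class of one-dimensional problems that satisfy Assumptions 1 and 2 with $\Delta=\Lambda=\sigma=1$ and have $|f'|\le1$. Define
$$\rho=\min\Bigg\{1,\ \sqrt{n^{1/p}\Big(\frac1{\eta T}+\eta+n^{1/p-1}\Big)}\Bigg\}.$$

**Theorem 2.** *Fix $\alpha,\underline\beta,\beta_1$ and $p\in(1,\infty]$. There are $c>0$ and $T_0$ such that, for all $T\ge T_0$, all $\eta>0$, all admissible $\bar\beta\ge1/2$ and all $0<\epsilon\le T^{-2}$, MAdam satisfies*
$$\frac{c\,\rho}{\log T}\le\sup_{\mathcal P_p}X_T\le C\rho .$$

The proof is in Appendix C. In the hard problems, the law of $g_t$ depends only on $\theta_t$. The optimizer first climbs uphill, driven by its step length or by its bias. It then reaches a slope on which rare large gradients keep its denominator large, so that it descends slowly.

**Corollary 2.** *In the setting of Theorem 2, tune $\eta$ and $\bar\beta$ optimally. Up to a factor $O(\log T)$, the worst-case value of $X_T$ is $T^{-(p-2)/(4p-4)}$ if $p>2$, and $1$ if $p\le2$.*

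*Proof.* For $p\le2$ we have $\rho=1$. For $p>2$, we have $\rho^2\ge\min\{1,\,n^{1/p}T^{-1/2}+n^{2/p-1}\}$. The first summand increases with $n$ and the second decreases. Both equal $T^{-(p-2)/(2p-2)}$ at $n=T^{p/(2p-2)}$. The upper bound is Corollary 1(iii). ∎

For $p=\infty$, Theorem 2 also shows that the condition $1-\bar\beta\le T^{-1/2}$ in Corollary 1(ii) is necessary up to logarithms. For $p=2$, it separates MAdam from Adam, which attains $O(T^{-1/4})$ with one sample per step [7]. Thus the fast response to outliers that motivates MaxVA has a worst-case cost under heavy tails. By Corollary 1(iv), large batches remove this cost.

## 5 Related Work

The proof in [1] follows Zaheer et al. [4] and treats $\beta_t$ as an arbitrary point of the clipping interval. Guo et al. [5] and Jiang et al. [6] cover general adaptive learning rates that are bounded above and below. Chen et al. [18] bound the error by the total variation of the adaptive learning rate; Lemma 2 controls a quadratic variation instead. For Adam and RMSProp with prescribed coefficients, see [7,9,11,12]. Jin et al. [8] determine the rates of Adam with coefficient $1-1/T$ under heavy-tailed noise. We know of no earlier convergence analysis that uses the MaxVA rule.

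Several of our tools are adapted from earlier work. Predictable proxies for the denominator appear in [9,10], and auxiliary iterates for momentum appear in [7,18]. Maximizing a weighted variance over the weight of one point is the line search for the dual minimum enclosing ball problem. The one-step calculation behind Lemma 1(a) has its counterpart there [14].

In the lower bound, uphill motion caused by rare gradients goes back to Reddi et al. [3]. Yang et al. [13] used unbounded noise to slow down AMSGrad-norm. The design of a climb followed by a slow descent is used for Adam by Jin et al. [8]. Our construction has to handle gradient-dependent coefficients and all memory lengths.

## 6 Conclusion

We have shown that MaxVA converges with momentum, single samples and its practical lower clipping value, and we have determined its worst-case exponent for each noise moment. A factor $\log T$ remains between our bounds. The lower bound concerns constant learning rates, small $\epsilon$, and fixed $\alpha$, $\underline\beta$ and $\beta_1$. It does not exclude faster rates when these are also tuned to the horizon.

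## Appendix A. Deriving the Properties of MaxVA

We work in one coordinate. Since $1-w_t=\beta_t(1-w_{t-1})$, the sequence $w_t$ is nondecreasing and $W_t\le w_t\le1$. Also $W_t=\bar\beta W_{t-1}+\delta$ and $\delta\le W_1\le W_2\le\cdots$. For $r=t-k\ge0$ this gives $W_t\le W_k+r\delta\le(r+1)W_k$, and so
$$\prod_{j=k+1}^t(1-\delta_j)=\bar\beta^{\,r}\frac{W_k}{W_t}\ge\bar\beta^{\,r}\max\Big\{1-\beta_1,\frac1{r+1}\Big\}.\tag{3}$$
In particular, $1-\delta_t\ge\underline\beta/2$ for $t\ge2$.

For $t\ge2$, write $\lambda=\lambda_t=(1-\beta_t)/w_t$, $D=g_t-u_{t-1}$ and $s=s_{t-1}$. Then
$$u_t=u_{t-1}+\lambda D,\qquad v_t=(1-\lambda)v_{t-1}+\lambda g_t^2,\qquad s_t^2=(1-\lambda)(s^2+\lambda D^2).\tag{4}$$
The map $\beta\mapsto(1-\beta)/(\beta w_{t-1}+1-\beta)$ is decreasing. It sends $[\underline\beta,\bar\beta]$ onto an interval $[\lambda^-,\lambda^+]$ with
$$\delta\le\lambda^-\le\delta_t,\qquad\lambda^+\ge1-\underline\beta .$$
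By (4), $s_t^2$ is concave in $\lambda$. Hence MaxVA selects the projection of $\lambda^*=\frac12(1-s^2/D^2)$ onto this interval. We set $\lambda^*=-\infty$ if $D=0<s$.

*Proof of Lemma 1.* (a) For $t=1$ we have $g_1=u_1$. If $D=s=0$, then $g_t=u_t=u_{t-1}$ and $J_t=0$. Consider the remaining cases.

If $\lambda\ge\lambda^*$, then $s^2\ge(1-2\lambda)D^2$, and (4) gives $s_t^2\ge(1-\lambda)^2D^2=(g_t-u_t)^2$. If $\lambda<\lambda^*$, then $\lambda=\lambda^+$, and $s_t^2\ge\lambda(1-\lambda)D^2\ge(1-\underline\beta)(g_t-u_t)^2$. This proves $|g_t-u_t|\le Cs_t$. Since $v_t=u_t^2+s_t^2$, it follows that $\gamma_t\le C$.

Next, if $\lambda\le\lambda^*$, then $s^2\le(1-2\lambda)D^2$, so
$$J_t\ge s_t^2-s^2=\lambda\big((1-\lambda)D^2-s^2\big)\ge\lambda^2D^2 .$$
If $\lambda>\lambda^*$, then $\lambda=\lambda^-\le\delta_t$, so
$$J_t\ge s_t^2-(1-\lambda)s^2=\lambda(1-\lambda)D^2\ge(\underline\beta/2)\lambda^2D^2 .$$
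Thus $(u_t-u_{t-1})^2\le CJ_t$. In particular $0\le J_t\le s_t^2$, and $J_t\ge0$ gives $s_{t-1}\le Cs_t$. Therefore
$$|g_t-g_{t-1}|\le|g_t-u_t|+|u_t-u_{t-1}|+|u_{t-1}-g_{t-1}|\le Cs_t .$$

(b) Unroll $s_j^2=(1-\delta_j)s_{j-1}^2+J_j$ from $k$ to $t$. Since each $J_j\ge0$,
$$s_t^2\ge\Big(s_k^2+\sum_{j=k+1}^tJ_j\Big)\prod_{j=k+1}^t(1-\delta_j).$$
By (3), this gives the first claim, and also $s_k^2+\sum_jJ_j\le(r+1)\bar\beta^{-r}s_t^2$. By (a) and Cauchy–Schwarz, $(u_t-u_k)^2\le Cr\sum_jJ_j$. The second claim follows from $\sqrt{v_k}\le|u_t|+|u_t-u_k|+s_k$.

(c) Write $|g_k|=\gamma_k\sqrt{v_k}$, and apply (b) and $\alpha\le\bar\beta$. Summing over $k$ bounds the step of MAdam. For LaMAdam, the step bound follows from $\gamma_k\le C$. ∎

*Proof of Lemma 2.* Let $S=\max\{s_{t-1},s_t\}$ and $\epsilon_t=a_t-\sqrt{v_t}$. The sequence $\epsilon_t$ is positive, nonincreasing and at most $\hat\epsilon$. Since $\sqrt{v_t}$ is the Euclidean length of $(u_t,s_t)$, Lemma 1(a) gives
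$$(\sqrt{v_t}-\sqrt{v_{t-1}})^2\le CJ_t+(s_t-s_{t-1})^2\le CS\big(|s_t-s_{t-1}|+\delta_ts_{t-1}\big).$$
The denominator of $B_t$ is at least $\max\{a_{t-1},a_t\}\ge\max\{S,\epsilon_{t-1}\}$. Hence
$$B_t\le C\big(|s_t-s_{t-1}|+\delta_ts_{t-1}\big)+2(\epsilon_{t-1}-\epsilon_t).$$
Finally, $J_t\ge0$ implies $s_t\ge(1-\delta_t)s_{t-1}$. Thus $|s_t-s_{t-1}|\le s_t-s_{t-1}+2\delta_ts_{t-1}$, and the sum telescopes. ∎

## Appendix B. Convergence Proof

We first record three estimates:
$$\delta_t\le\delta+\frac1t,\qquad\sum_{t=2}^T\delta_t\le(2+K)\frac Tn,\qquad\sum_{t=1}^TW_t^{-1/2}\le(2+K)T.\tag{5}$$
The first follows from $W_t\ge1-\bar\beta^{\,t}\ge\delta t/(1+\delta t)$. For the second, note that $\delta_t-\delta=\bar\beta(W_t-W_{t-1})/W_t\le\log(W_t/W_{t-1})$. Then use $\delta n\le2$ and $\log(1/W_1)\le W_1^{-1/2}\le KT/n$. For the third, the first $n$ terms sum to at most $KT$, and $W_t\ge1-1/e$ for $n<t\le T$.

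*Proof of Theorem 1.* Set $a_0=|\nabla_1|+\hat\epsilon$ for MAdam, and $a_0=|\nabla_1|+\epsilon$ for LaMAdam. Then $a_0\le\mathbb Ea_1$ and $B_1\le|\xi_1|$.

**Removing the momentum.** Let $h_t=\sum_{j\ge0}\alpha^j/(1-\alpha^{t+j})$. Then $h_t=(1-\alpha^t)^{-1}+\alpha h_{t+1}$ and $1\le(1-\alpha)h_t\le(1-\alpha)^{-1}$. For MAdam, put $z_t=\theta_t-\eta\alpha h_tm_{t-1}/a_{t-1}$. Then $z_1=\theta_1$, and
$$z_{t+1}-z_t=-\eta(1-\alpha)h_t\,y_t,\qquad y_t=\frac{g_t}{a_t}+\frac{\alpha m_{t-1}}{1-\alpha}\Big(\frac1{a_t}-\frac1{a_{t-1}}\Big).$$
For LaMAdam, the same identity holds with $z_t=\theta_t-\eta\alpha h_tm_{t-1}$ and $y_t=g_t/a_t$. By Lemma 1(c), both $\|z_t-\theta_t\|_\infty$ and $\|z_{t+1}-z_t\|_\infty$ are at most $C\eta$. Assumption 1 therefore gives
$$f(z_{t+1})\le f(z_t)-\eta(1-\alpha)h_t\langle\nabla_t,y_t\rangle+C\Lambda\eta^2.\tag{6}$$

**Bounding the bias.** Define the predictable vectors $e_t=\mathbb E_t|a_t-a_{t-1}|$ and $\tilde a_t=a_{t-1}+e_t$. Since $|g_t|\le Ca_t$,
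$$\Big|\mathbb E_t\frac{g_t}{a_t}-\frac{\nabla_t}{\tilde a_t}\Big|=\frac1{\tilde a_t}\Big|\mathbb E_t\Big[\frac{g_t}{a_t}(\tilde a_t-a_t)\Big]\Big|\le\frac{Ce_t}{\tilde a_t}.$$
For MAdam, Lemma 1(c) gives $\alpha|m_{t-1}|\le C\min\{a_{t-1},a_t\}$. The second term of $y_t$ is thus bounded in absolute value by
$$C\frac{|a_t-a_{t-1}|}{\max\{a_{t-1},a_t\}}\le C\min\Big\{1,\frac{|a_t-a_{t-1}|}{a_{t-1}}\Big\}.$$
The conditional expectation of the right side is at most $C\min\{1,e_t/a_{t-1}\}\le2Ce_t/\tilde a_t$. Consequently, in each coordinate,
$$\nabla_t\,\mathbb E_ty_t\ge\frac{\nabla_t^2-C|\nabla_t|e_t}{\tilde a_t}\ge\frac{\nabla_t^2}{2\tilde a_t}-C\frac{e_t^2}{a_{t-1}+e_t}\ge\frac{\nabla_t^2}{2\tilde a_t}-C\,\mathbb E_tB_t.\tag{7}$$
The last step is Jensen's inequality for the convex function $x\mapsto x^2/(a_{t-1}+x)$ on $[0,\infty)$.

By (5), $\delta_t\min\{t,n\}\le3$. Lemma 2, Lemma 3 below and (5) now give
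$$\sum_{t=1}^T\mathbb E\|B_t\|_1\le C\big(T\sigma n^{1/p-1}+\Lambda\eta T+d\hat\epsilon\big).$$
Taking expectations in (6), inserting (7) and summing, we obtain
$$\sum_{t=1}^T\mathbb E\big\|\nabla_t^2/\tilde a_t\big\|_1\le CTQ.\tag{8}$$

**Removing the weights.** If $\|g_t\|_\infty\le G$, then $\tilde a_t\le2(G+\hat\epsilon)$, and (2) follows from (8).

In general, $\mathbb E\tilde a_t\le2\mathbb Ea_{t-1}+\mathbb Ea_t$. Cauchy–Schwarz, (8) and the last estimate of (5) give
$$X_T^2\le CQ\cdot\frac1T\sum_{t=1}^T\mathbb E\|\tilde a_t\|_1\le CQ\Big(d\epsilon+\frac1T\sum_{t=1}^T\mathbb E\|\sqrt{v_t}\|_1\Big).$$
Let $H=\max_{t\le T}|\nabla_t|$, taken coordinate-wise. By Lemma 3,
$$X_T^2\le CQ\big(N+\min\{X_T+\Lambda\eta n,\ \mathbb E\|H\|_1\}\big).$$
The steps are bounded, so $X_T$ is finite. Solving the quadratic inequality proves (1) for the first choice of $\Gamma$. Bounding $H$ by the suprema of the partial derivatives proves it for the second.

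For the third choice, fix a coordinate $i$ and let $Y_t=\max\{\sigma_i+\hat\epsilon,|\nabla_{1,i}|,\dots,|\nabla_{t,i}|\}$. This variable is predictable, and $a_{t-1,i},a_{t,i}\le2Y_t$. Hence $\tilde a_{t,i}\le4Y_t$. If $Y_t>Y_{t-1}$, then $Y_t=|\nabla_{t,i}|$ and
$$Y_t^2-Y_{t-1}^2\le2|\nabla_{t,i}|\,|\nabla_{t,i}-\nabla_{t-1,i}|\le C\Lambda\eta\,\nabla_{t,i}^2/\tilde a_{t,i}.$$
Sum over $t$, take square roots, and sum over $i$. Cauchy–Schwarz and (8) yield
$$\mathbb E\|H\|_1\le\sigma+d\hat\epsilon+\|\nabla_1\|_1+C\sqrt{d\Lambda\eta TQ}.$$
Assumption 1 implies $\|\nabla_1\|_1^2\le2\Lambda\Delta\le2\Lambda\eta TQ$, which completes the proof. ∎

**Lemma 3.** *For $t\le T$,*
$$\mathbb E\|s_t\|_1\le C\big(\sigma n^{1/p}+\Lambda\eta\min\{t,n\}\big),$$
$$\mathbb E\|\sqrt{v_t}\|_1\le C\sigma n^{1/p}+\min\big\{\mathbb E\|\nabla_t\|_1+C\Lambda\eta n,\ \mathbb E\|H\|_1\big\}.$$

*Proof.* By (4), $u_t$ and $v_t$ are the first two moments of $g_1,\dots,g_t$ under random probability weights $\omega_1,\dots,\omega_t$. Since $\lambda_j\ge\delta$,
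$$\sum_{k\le t-r}\omega_k\le\bar\beta^{\,r}.\tag{9}$$
Put $\zeta_t^2=\sum_k\omega_k\xi_k^2$ and $\psi_t^2=\sum_k\omega_k(\nabla_k-\nabla_t)^2$. Minkowski's inequality gives
$$s_t\le\zeta_t+\psi_t,\qquad\sqrt{v_t}\le\zeta_t+\min\{|\nabla_t|+\psi_t,\ H\}.$$
Split the indices into blocks $I_j=\{k\ge1:jn\le t-k<(j+1)n\}$. If $n=T$, only $I_0$ is nonempty. Otherwise $n\ge1/\delta$. In both cases, (9) shows that $I_j$ has weight at most $e^{-j}$. Thus
$$\zeta_t\le\sum_je^{-j/2}\max_{k\in I_j}|\xi_k|,\qquad\psi_t\le\sum_je^{-j/2}\max_{k\in I_j}|\nabla_k-\nabla_t|.$$
Assumption 2 gives $\mathbb E\max_{k\in I_j}|\xi_{k,i}|\le\sigma_in^{1/p}$. The second maximum is at most a sum of at most $(j+1)\min\{t,n\}$ vectors $|\nabla_{l+1}-\nabla_l|$, each of $\ell_1$ norm at most $C\Lambda\eta$. Summing over $j$ proves both bounds. ∎

*Proof of Corollary 1.* (i) Apply (2) with $\Lambda=dL$, $p=\infty$, $\sigma=2dG$ and $n\ge\sqrt T$. For growing batches and fixed $\bar\beta<1$, (9) gives
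$$\mathbb E\|\zeta_t\|_1\le\sum_{k\le t}\bar\beta^{(t-k)/2}\,\sigma/\sqrt k=O(\sigma/\sqrt t).$$
So the term $\sigma n^{1/p-1}$ of $Q$ can be replaced by $O(\sigma/\sqrt T)$ in (8), and hence in (2).

(ii) Here $Q=O(T^{-1/2})$, and the third choice of $\Gamma$ is $O(1)$.

(iii) Here $Q=O(T^{-1/2})$, and both $N$ and $\Lambda\eta n$ are $O(T^{1/(2p-2)})$.

(iv) Independent centered variables satisfy $\mathbb E|\sum_jZ_j|^p\le2\sum_j\mathbb E|Z_j|^p$ for $1\le p\le2$ [17]. So the batch satisfies Assumption 2 with $2\sigma b^{-(p-1)/p}$ in place of $\sigma$. Apply (1) with $\Gamma=\Lambda\eta n$ and $n=O(1)$. ∎

## Appendix C. Proof of the Lower Bound

The upper bound in Theorem 2 follows from (1) with $\Gamma=1$, together with $X_T\le1$. For the lower bound we may assume $p\ge2$, because $\mathcal P_2\subset\mathcal P_p$ and $\rho=1$ for $p\le2$.

In this appendix, $C$ may depend on $\alpha,\underline\beta,\beta_1$, and $T$ is sufficiently large. Let $\theta_1=0$, $\ell=\log T$ and $\nu=n^{1/p}$. Every derivative $f'$ defined below is 1-Lipschitz and bounded by 1.

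**Extreme learning rates.** If all gradients equal $-x$, where $x\ge\hat\epsilon$, the iterates form a deterministic sequence with increments $\eta x/(x+\epsilon/\sqrt{w_t})\in[\eta/2,\eta]$. Call its points the *knots* of $x$.

If $\eta T\le\ell$, take $x=1/(2\ell)$ and exact gradients. Let $f'=-x$ up to $\eta T$, and then let $f'$ rise to zero with slope one and stay there. The initial gap is at most 1, and $X_T=x$.

If $\eta\ge1/\ell$, take $x=1/(16\ell)$ and exact gradients. Let $f'=-x$ for $\theta<0$, and
$$f'(\theta)=-x+\min\{1,\operatorname{dist}(\theta,\text{knots of }x)\}\qquad(\theta\ge0).\tag{10}$$
Between adjacent knots at distance $h$, the function changes by at least $h\min\{h/4,1/2\}-hx\ge0$. Hence $f\ge f(0)-x^2/2$, and again $X_T=x$.

Since $\rho\le1$, both cases are settled. From now on, $\ell/T<\eta<1/\ell$.

**Parameters.** We will choose constants $A\ge2$, $c_1\le1/(3600A)$ and $c_2\le c_1/2$, in this order. Set
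$$Q_*=\max\Big\{\frac1{\eta T},\eta,\frac{\nu}{n\ell}\Big\},\qquad\pi=\max\Big\{\delta,\frac AT\Big\},\qquad x=\frac{c_2\rho}{\ell},$$
$$M=\min\Big\{\frac{c_1\nu}{\ell},\frac x\pi,\frac{c_1\eta T}{\ell}\Big\},\qquad x_0=\pi M.$$
We have $1/T\le\pi\le\min\{1/2,A/n\}$, $T^{-1/4}\le\rho\le1$ and $\rho^2\le3\ell\nu Q_*$. Checking the three terms of $M$ separately gives
$$2x\le M\le\frac x\pi,\qquad\frac{x^2}{M}\le Ac_2Q_*,\qquad2\hat\epsilon\le T^{-3/2}\le x_0\le\frac{\nu}{3600\,n\ell}.\tag{11}$$
All noise will come from *spikes*, that is, terms $S\chi$ with $\chi$ a fresh Bernoulli variable. If $\chi$ has mean $\pi'$, the centered spike has $L^p$ norm at most $2|S|(\pi')^{1/p}$.

**The climb.** We construct a point $\theta^\circ\ge0$, and the problem to its left, so that $f'(\theta^\circ)=-x_0$. Let $t_0$ be the first time with $\theta_{t_0}\ge\theta^\circ$, and let $c_0=1/36000$. The construction will have three properties.

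- **(P1)** $f\ge f(0)-1$ on $(-\infty,\theta^\circ]$, and $f(\theta^\circ)-f(0)\ge c_0\eta TQ_*-1/2$.
- **(P2)** $t_0\le T/2+2$ with probability at least $1/2$.
- **(P3)** For $t\ge t_0+T/8$, the gradients drawn before $t_0$ contribute at most $M^2$ to $v_t$.

*Case $Q_*=1/(\eta T)$.* Take $\theta^\circ=0$, with $f'=-x_0$ and exact gradients to its left. Then $t_0=1$, and all three properties hold.

*Case $Q_*=\eta$.* Use exact gradients and the function (10), with $x_0$ in place of $x$. Let $\theta^\circ$ be the knot reached after $\lceil T/2\rceil$ steps. By (11), $x_0\le\eta/16$. So each step, of length $h\in[\eta/2,\eta]$, raises $f$ by $h^2/4-hx_0\ge\eta^2/32$. This gives (P1) and (P2). Property (P3) holds because $x_0\le M$.

*Case $Q_*=\nu/(n\ell)$.* Since $Q_*\ge T^{-1/2}$ and $\nu\le\sqrt n$, we have $n\le T/\ell^2$. In particular, $n=\lceil1/\delta\rceil$. Put
$$r=\lceil8n\ell\rceil,\qquad\pi_1=\frac1{100r},\qquad x_1=\frac{\nu}{400r},\qquad\theta^\circ=\frac{\eta T}{10}.$$
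Then $8\ell\le r\le9T/\ell$, $\alpha^r\le\bar\beta^{\,r}\le T^{-8}$, and $x_0\le Q_*/3600\le x_1\le1/400$.

Let $f'=0$ for $\theta\le0$, and $f'(\theta)=\min\{\theta,x_1,\theta^\circ-\theta-x_0\}$ on $[0,\theta^\circ]$. Then $f\ge f(0)-x_0^2/2$ on $(-\infty,\theta^\circ]$ and $f(\theta^\circ)-f(0)\ge x_1\theta^\circ-4x_1^2$. This gives (P1).

To the left of $\theta^\circ$, use the unbiased oracle
$$g_t=-x_0+\frac{f'(\theta_t)+x_0}{\pi_1}\chi_t,\qquad\chi_t\sim\operatorname{Bernoulli}(\pi_1).$$
Its spikes are at most $\nu/2$, and $\pi_1\le1/n$, so Assumption 2 holds. Also $|g_t|\le\sqrt T$. By (9), those of its gradients that are at least $r$ steps old contribute at most $T^{-7}\le x_0^2$ to $v_t$. This proves (P3).

For (P2), call $t$ *good* if $t>r$ and $\chi_k=0$ for $t-r<k\le t$. At a good time $t<t_0$ we have $v_t\le2x_0^2$, so $a_t\le2x_0$. Moreover,
$$m_t\le-(1-\alpha^r)x_0+\alpha^r\sqrt T\le-x_0/2 .$$
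The iterate therefore moves right by at least $\eta/4$. Only spikes give positive gradients, so by Lemma 1(c) the total leftward movement is at most $C\eta$ times the number of spikes.

By Markov's inequality, with probability at least $1/2$, at most $T/(50r)$ of the variables $\chi_1,\dots,\chi_{\lceil T/2\rceil}$ equal one. On this event, if $t_0>\lceil T/2\rceil$, then
$$\theta_{\lceil T/2\rceil+1}\ge\frac\eta4\Big(\frac T2-r-\frac T{50}\Big)-\frac{C\eta T}{r}\ge\frac{\eta T}{10}.$$
This proves (P2).

**The descent.** Whatever oracle is used from time $t_0$ on, Lemma 1(c) gives a constant $C_0=C_0(\alpha,\underline\beta)$ such that
$$\theta_t-\theta^\circ\le C_0\eta\Big(1+\sum_{k=t_0}^{t-1}\gamma_k\Big)\qquad(t\ge t_0).\tag{12}$$
The term 1 accounts for the overshoot at $t_0$ and for the momentum of earlier gradients.

For $\theta\ge\theta^\circ$, define $q(\theta)=\min\{x,\ x_0+(\theta-\theta^\circ-C_0\eta)_+\}$, and let
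$$f'=-q,\qquad g_t=-\big(q(\theta_t)-x_0\big)-M\chi'_t,\qquad\chi'_t\sim\operatorname{Bernoulli}(\pi).$$
This oracle is unbiased, and its noise has $L^p$ norm at most $2M\pi^{1/p}\le2c_1A\le1$. We will truncate $f$ at the end of the proof.

Condition on any history with $t_0\le T/2+2$. We have $m_{t_0-1}\le0$, because either $t_0=1$ or the last step was to the right. The new oracle returns nonpositive values. By induction, the iterates are nondecreasing from time $t_0$ on.

*The iterate does not travel far.* Until the first spike, induction using (12) shows that $q(\theta_k)=x_0$ and $g_k=0$. At a spike, $\gamma_k\le C$.

Now suppose that there is no spike at time $k$, and that the latest one was at time $k-j\ge t_0$. This has probability $\pi(1-\pi)^j$. In this case $|g_{k-j}|\ge M$ and $|g_{k-j+1}|\le x\le M/2$. Lemma 1(a) gives $s_{k-j+1}\ge M/C$, and Lemma 1(b) gives $\sqrt{v_k}\ge\bar\beta^{\,j/2}M/C$. Since $|g_k|\le x$, $\bar\beta\ge1-\pi$ and $\pi\le x/M$,
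$$\mathbb E\gamma_k\le C\pi+\frac{Cx}{M}\sum_{j\ge1}\pi(1-\pi)^{j/2}\le\frac{Cx}M .$$
Note that $Tx/M\ge1$. By (12) and Markov's inequality, there is $C_1=C_1(\alpha,\underline\beta,\beta_1)$ such that, with conditional probability at least $3/4$,
$$\theta_T\le\theta^\circ+Z,\qquad\text{where }Z=C_1\eta Tx/M.\tag{13}$$

*The iterate reaches slope $x$.* For $t\ge t_0+T/8$, (P3) and (11) give $v_t\le M^2+(3M/2)^2$ and $a_t\le3M$. With $\kappa=(1-\alpha)/3$, it follows that
$$\theta_{t+1}-\theta_t\ge\kappa\eta|g_t|/M .$$
In particular, each spike moves the iterate by at least $\kappa\eta$. The number of spikes in the first $\lfloor T/8\rfloor$ of these steps is binomial with mean at least $A/9$. Choose $A$ so large that, by Chebyshev's inequality, this number is at least $(C_0+1)/\kappa$ with probability at least $3/4$. After these steps, the distance $y=\theta_t-\theta^\circ-C_0\eta$ is then at least $\eta>1/T$.

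As long as $q(\theta_t)<x$, we have $|g_t|\ge y$. Choose $c_1\le\kappa/10$. Each such step then multiplies $y$ by at least $1+\kappa\eta/M\ge1+10\ell/T$. Since $(1+10\ell/T)^{\lfloor T/8\rfloor}\ge T$ and $x\le1$, at most $\lfloor T/8\rfloor$ further steps are needed to reach $q=x$. Thus, with conditional probability at least $3/4$,
$$|f'(\theta_t)|=x\qquad\text{for all }t\ge7T/8+4.\tag{14}$$

**Completing the problem.** Beyond $\theta^\circ+Z$, let $f'$ rise to zero with slope one and stay there, and use exact gradients. This does not alter the first $T$ iterates on the event (13). By (11), the total decrease of $f$ to the right of $\theta^\circ$ is at most
$$xZ+x^2/2\le C_1Ac_2\,\eta TQ_*+1/2 .$$
Choose $c_2\le c_0/(C_1A)$. Then (P1) gives $f(0)-\inf f\le1$, so the problem belongs to $\mathcal P_p$.

The events in (P2), (13) and (14) hold together with probability at least $1/4$. Therefore
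$$X_T\ge\frac x{40}=\frac{c_2\,\rho}{40\log T}.\qquad∎$$
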